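\documentclass[aps,prl,onecolumn,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Spontaneous and Collective Learning Thresholds from a Single Cavity Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How much machinery does it take to locate the onset of learning in agents that train on their own labels, or on those of their peers? Ariosto, Garnier-Brun, Saglietti and Straziota obtained this transition with the replica method. We prove their saddle-point equations, stability criterion and strong-regularization threshold, for every load, noise level, regularization strength and pool size. An elementary identity splits the action of the data matrix into two Gaussian cavity fields. Inserting these fields in two tangent-line inequalities for the loss determines the free entropy and the overlaps at once. The proof is self-contained and uses no Gaussian comparison theorem, interpolation, message passing or expansion of the minimizer.
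\end{abstract}

\maketitle

A classifier that is repeatedly retrained on its own predictions receives no supervision, and yet it may discover the structure of its inputs. Ariosto \emph{et al.}~\cite{AGSS} exhibited a sharp transition of this kind for linear agents in a two-cluster Gaussian environment, and showed that pooling the labels of several agents moves it. Their result reduces one round of training to a scalar map, whose slope at the origin decides whether a weak alignment with the clusters grows. Related maps had appeared in semi-supervised self-training, for an averaging estimator~\cite{OG} and, through replicas, for convex losses~\cite{Taka}.

The derivation in Ref.~\cite{AGSS} is a replica computation. Equations of this type are known to be exact for many convex problems, and several rigorous methods could be adapted to the present one. The usual route is the convex Gaussian min-max theorem~\cite{Gordon,Stojnic,TAH}, applied to mixtures in Ref.~\cite{Mign}. It requires Gordon's comparison inequality, and then the asymptotic solution of a random auxiliary problem. Leave-one-out proofs~\cite{EK} follow the cavity method~\cite{Mez,CS} by expanding the minimizer and controlling the trace of an inverse Hessian; such traces also enter the approach through Stein's formula~\cite{Bellec}. Other proofs rest on the state evolution and convergence of message passing~\cite{BM,Lour}, or on a Hamilton--Jacobi interpolation~\cite{ZLTL}. Most of these works treat far more general problems than ours. This leads us to ask: \emph{can the learning transition be established from convexity and independence alone?}

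In this Letter we show that it can. From leave-one-out analysis we keep only the crudest estimate, namely that deleting a sample or a feature barely moves the solution. We never compute in which direction it moves, and we never solve a random auxiliary problem. Self-averaging of the overlaps and uniqueness of the saddle point are consequences of the argument rather than inputs to it.

\paragraph*{Conceptual framework.---}
The obstacle is that the trained weights depend on the data. Let $G$ be a matrix of independent centered entries, and let $v$ and $b$ be vectors that depend on it. Suppose that $b^\nu$ is a version of $b$ computed without row $\nu$, and $v^j$ a version of $v$ computed without column $j$. Neither involves $G_{\nu j}$, so $\E[G_{\nu j}v^j_\nu b^\nu_j]=0$. Expanding the last product below therefore gives the exact identity
\begin{equation}
\E[v\cdot Gb]=\sum_\nu\E\big[v_\nu\,(G_{\nu\bullet}\cdot b^\nu)\big]
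+\sum_j\E\big[b_j\,(G_{\bullet j}\cdot v^j)\big]
+\sum_{\nu,j}\E\big[G_{\nu j}(v_\nu-v^j_\nu)(b_j-b^\nu_j)\big].
\label{eq:id}
\end{equation}
When $G$ is Gaussian, the fields in the first two sums are conditionally Gaussian by independence. The third sum contains two small differences and will be negligible.

Splitting a matrix-vector product into a Gaussian field and a reaction term is the basic idea of the cavity method and of state evolution~\cite{Mez,BM,CCPV}, and the two terms that survive will have the form of Gordon's auxiliary process~\cite{Gordon}. Our contribution is to obtain them from Eq.~\eqref{eq:id}, for two test vectors that suffice to determine the minimizer's overlaps.

\paragraph*{The concrete model.---}
The environment supplies $P$ independent samples $x_\nu=c_\nu\mu+\sigma g_\nu\in\RR^N$. Here $\mu$ is a unit vector, $c_\nu$ a uniform sign and $g_\nu$ a standard Gaussian vector, and $P/N\to\alpha$. There are $T$ teachers
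\[
w_\tau=\phi_N\,\mu+\sqrt{1-\phi_N^2}\;e_\tau,\qquad \phi_N\to\phi\in[-1,1],
\]
with $\mu,e_1,\dots,e_T$ orthonormal. Sample $\nu$ receives the label $y_\nu=\sign(w_\tau\cdot x_\nu)$ from a teacher drawn uniformly and independently. For $T=1$ the teacher is the agent's previous state, and for $T>1$ this is the homogeneous pool of Ref.~\cite{AGSS}. The new weights are $\sqrt N\theta$, where $\theta$ minimizes
\begin{equation}
L(\theta)=\frac1N\sum_{\nu=1}^P\ell(y_\nu,x_\nu\cdot\theta)+\frac\lambda2|\theta|^2 .
\label{eq:L}
\end{equation}
The model is defined with the logistic loss $\ell(y,h)=\log(1+e^{-yh})$. We allow any loss that is $C^2$ in $h$ and satisfies
\[
\ell\ge0,\qquad 0\le\ell''\le K,\qquad \ell'(y,0)=-ky\quad(k>0),
\]
which also covers the square and log-cosh losses examined in Ref.~\cite{AGSS}.

To state the result, let $\delta>0$ and $q>R^2$. Given a uniform sign $c$, let $(\psi,\omega)$ be Gaussian with mean $c\,(\phi,m)$, variances $\sigma^2$ and $\sigma^2q$, and covariance $\sigma^2R$. Put
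\begin{equation}
g_E(m,R,q,\delta;\phi)=\E\,\mathcal M(\sign\psi,\omega),\qquad
\mathcal M(y,\omega)=-\min_h\Big[\ell(y,h)+\frac{(h-\omega)^2}{2\sigma^2\delta}\Big].
\label{eq:gE}
\end{equation}
Averaging over $\psi$ at fixed $(c,\omega)$ gives the energetic term of Ref.~\cite{AGSS}. The saddle-point equations found there are
\begin{equation}
\begin{gathered}
m=\delta(\hat m+\phi J),\qquad R=\phi m+\frac{1-\phi^2}{T}\,\delta J,\qquad
q=m^2+\delta^2\Big(\hat q+\frac{1-\phi^2}{T}J^2\Big),\qquad \frac1\delta=\lambda+\hat\delta,\\
(\hat m,\,J,\,\hat q,\,\hat\delta)=\alpha\,(\partial_m,\,\partial_R,\,2\partial_\delta,\,-2\partial_q)\,g_E ,
\end{gathered}
\label{eq:SP}
\end{equation}
where we write $\delta$, $\hat\delta$ and $J$ for their $\delta q$, $\delta\hat q$ and $T\hat R$.

\begin{theorem}
Let $\alpha,\sigma,\lambda>0$ and $T\ge1$.

(i) For each $\phi\in[-1,1]$, Eqs.~\eqref{eq:SP} have exactly one solution with $\delta>0$ and $q>R^2$, and it is continuous in $(\phi,\alpha,\sigma,\lambda)$. As $N\to\infty$,
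\[
(\theta\cdot\mu,\ \theta\cdot w_\tau,\ |\theta|^2)\to(m,R,q)\quad\text{in probability},
\]
and the free entropy $-\E\min L$ tends to its replica value $\Phi=\alpha g_E+(\hat q\,\delta-\lambda q)/2$. In particular, the new alignment $\theta\cdot\mu/|\theta|$ tends to $f_T(\phi)=m/\sqrt q$.

(ii) The map $f_T$ is odd, and is differentiable at the origin with slope
\begin{equation}
r(T)=\frac{J_0+\alpha\chi_{m\phi}}{\sqrt{q_0}\,(\lambda+\hat\delta_0-\alpha\chi_{mm})}
=\frac{TR_0}{\sqrt{q_0}}\;\frac{1+\sigma^2}{1+\sigma^2-\lambda\delta_0}.
\label{eq:r}
\end{equation}
The subscript $0$ refers to the solution at $\phi=0$, where $\chi_{mm}=\partial_m^2g_E$ and $\chi_{m\phi}=\partial_m\partial_\phi g_E$ are also evaluated. The origin is attracting if $|r|<1$. If $r>1$ it is repelling, and $f_T$ has fixed points $\pm\phi^\star$ with $0<\phi^\star<1$.

(iii) As $\lambda\to\infty$,
\begin{equation}
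r(T)\to r^\infty(T)=\frac{1+\sigma^2}{\sigma^2}\Big(\frac{\pi}{2\alpha}+\frac1T\Big)^{-1/2}.
\label{eq:rinf}
\end{equation}
\end{theorem}

Part (i) holds along every sequence $\phi_N\to\phi$, and each round uses fresh data. By induction, an isolated agent thus follows $\phi_{t+1}=f_1(\phi_t)$ for any fixed number of rounds. As in the theory of Ref.~\cite{AGSS}, the limit $N\to\infty$ is taken first, and for $T>1$ the homogeneity of the pool is a hypothesis at each round.

\paragraph*{Theoretical analysis.---}
Let $\mathcal S$ be the span of $\mu,e_1,\dots,e_T$, and $n=N-T-1$. Decompose along $\mathcal S$ and its orthogonal complement,
\[
x_\nu=(s_\nu,\sigma G_{\nu\bullet}),\qquad \theta=(a,b).
\]
The labels depend on the samples only through $s_\nu$. Hence $G$ is a $P\times n$ standard Gaussian matrix independent of the \emph{marks} $(s_\nu,y_\nu)$. From now on $\theta$ is the minimizer, and $u_\nu=-\ell'(y_\nu,x_\nu\cdot\theta)/\sqrt N$. We have
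\begin{equation}
\lambda\theta=\frac1{\sqrt N}\sum_\nu u_\nu x_\nu,\qquad |\theta|\le C,\qquad |u|\le C,
\label{eq:stat}
\end{equation}
where $C$ denotes deterministic constants independent of $N$. The bounds follow from $L(\theta)\le L(0)$ and $\ell'^2\le2K\ell$, the latter because $\ell$ is nonnegative at $h-\ell'/K$.

Two lemmas are needed, both proved in the End Matter. The first concerns a single sample. Let $(s,y)$ be a mark with $\phi$ in place of $\phi_N$, and $Z$ an independent standard Gaussian. For $a_*\in\mathcal S$ and $\rho,\delta>0$, the relations
\begin{equation}
h=a_*\cdot s+\sigma\rho Z+\sigma^2\delta\,U,\qquad U=-\ell'(y,h)
\label{eq:hU}
\end{equation}
define $h$ and $U$ as Lipschitz functions of $(s,y,Z)$, since $h\mapsto h+\sigma^2\delta\,\ell'(y,h)$ has derivative at least $1$. Set $\beta=(\alpha\E U^2)^{1/2}$.

\begin{lemma}
\label{lem:ex}
There exist $a_*\in\mathcal S$ and $\rho,\delta>0$ such that
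\begin{equation}
\lambda a_*=\alpha\E[Us],\qquad \lambda\rho=\sigma\big(\alpha\E[UZ]+\beta\big),\qquad \rho=\sigma\delta\beta .
\label{eq:sys}
\end{equation}
\end{lemma}

The second lemma is the asymptotic form of Eq.~\eqref{eq:id}. Call a random vector $z\in\RR^P$ \emph{typical} if $P^{-1}\sum_\nu F(s_\nu,y_\nu,z_\nu)\to\E F(s,y,Z)$ in $L^2$ for every continuous $F$ of polynomial growth. Typical vectors of $\RR^n$ are defined in the same way, without marks.

\begin{lemma}
\label{lem:cav}
(a) For any Lipschitz $F$ there are typical $z\in\RR^P$ and $\xi\in\RR^n$ such that $v_\nu=F(s_\nu,y_\nu,z_\nu)/\sqrt N$ satisfies
\[
\E[v\cdot Gb]=\E\big[\,|b|\;v\cdot z+|v|\;b\cdot\xi\,\big]+o(\sqrt N).
\]
(b) For any Lipschitz $F$ there are typical $\xi\in\RR^n$ and $z\in\RR^P$ such that $v_j=F(\xi_j)/\sqrt N$ satisfies
\[
\E[u\cdot Gv]=\E\big[\,|u|\;v\cdot\xi+|v|\;u\cdot z\,\big]+o(\sqrt N).
\]
\end{lemma}

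Fix any solution of Eqs.~\eqref{eq:sys} and put
\[
q=|a_*|^2+\rho^2,\qquad \Lambda=\alpha\E\ell(y,h)+\frac\lambda2q,\qquad \Omega=\E\big[a_*\cdot a+\rho|b|\big].
\]
Our goal is to show that
\[
d=\E\big[|a-a_*|^2+(|b|-\rho)^2\big]=\E|\theta|^2-2\Omega+q
\]
tends to zero. Given a typical $z$, we write $h_\nu$ and $U_\nu$ for the values of $h$ and $U$ at $(s_\nu,y_\nu,z_\nu)$. We compare the loss at the two points $h_\nu$ and $x_\nu\cdot\theta$, using the tangent at each in turn.

\emph{Tangent at $h_\nu$.} Apply Lemma~\ref{lem:cav}(a) with $F=U$. By convexity,
\[
L(\theta)\ge\frac1N\sum_\nu\big[\ell(y_\nu,h_\nu)+U_\nu h_\nu\big]-\frac1N\sum_\nu U_\nu\,x_\nu\cdot\theta+\frac\lambda2|\theta|^2 .
\]
The first term tends to $\alpha\E\ell(y,h)+\lambda q$, because Eqs.~\eqref{eq:hU} and \eqref{eq:sys} give $\alpha\E[Uh]=\lambda q$. For the second term, the lemma and $b\cdot\xi\le|b||\xi|$ give
\[
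\E\Big[a\cdot\frac1N\sum_\nu U_\nu s_\nu+\frac{\sigma}{\sqrt N}\,v\cdot Gb\Big]
\le\alpha\E[Us]\cdot\E a+\sigma\big(\alpha\E[UZ]+\beta\big)\E|b|+o(1)=\lambda\Omega+o(1).
\]
Here we used $v\cdot z/\sqrt N\to\alpha\E[UZ]$, $|v|\to\beta$ and $|\xi|/\sqrt N\to1$, which hold by typicality. Therefore
\begin{equation}
\E L(\theta)\ge\Lambda+\frac\lambda2\,d-o(1).
\label{eq:low}
\end{equation}

\emph{Tangent at $x_\nu\cdot\theta$.} Apply Lemma~\ref{lem:cav}(b) with $v=\xi/\sqrt N$, so that $|v|\to1$. By Eq.~\eqref{eq:stat}, $\sigma\,u\cdot Gv/\sqrt N=\lambda\,b\cdot v\le\lambda|b||v|$. The lemma thus yields
\begin{equation}
\sigma\,\E\Big[|u|+\frac{u\cdot z}{\sqrt N}\Big]\le\lambda\E|b|+o(1).
\label{eq:dual}
\end{equation}
Form $h_\nu$ and $U_\nu$ from this new $z$. Convexity and Eq.~\eqref{eq:stat} give
\[
L(\theta)\le\frac1N\sum_\nu\ell(y_\nu,h_\nu)+\frac1{\sqrt N}\sum_\nu u_\nu h_\nu-\frac\lambda2|\theta|^2 .
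\]
In the second sum, substitute Eq.~\eqref{eq:hU} for $h_\nu$ and bound $\sum_\nu u_\nu U_\nu$ by Cauchy--Schwarz:
\[
\E\Big[\frac1{\sqrt N}\sum_\nu u_\nu h_\nu\Big]\le
\E\Big[\lambda\,a_*\cdot a+\sigma\rho\,\frac{u\cdot z}{\sqrt N}+\sigma^2\delta\beta\,|u|\Big]+o(1)\le\lambda\Omega+o(1).
\]
The last step uses $\sigma\delta\beta=\rho$ and Eq.~\eqref{eq:dual}. Therefore
\begin{equation}
\E L(\theta)\le\Lambda-\frac\lambda2\,d+o(1).
\label{eq:up}
\end{equation}

Since $d\ge0$, Eqs.~\eqref{eq:low} and \eqref{eq:up} force
\begin{equation}
a\to a_*\quad\text{and}\quad|b|\to\rho\quad\text{in }L^2,\qquad \E\min L\to\Lambda .
\label{eq:conv}
\end{equation}
This is the convergence asserted in part (i), because Eqs.~\eqref{eq:SP} are Eqs.~\eqref{eq:sys} written in the variables $m=a_*\cdot\mu$, $R=a_*\cdot w_\tau$ and $q$. The change of variables is carried out in the End Matter, where uniqueness and continuity are also deduced.

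\paragraph*{The learning transition.---}
We turn to part (ii). The function $g_E$ integrates a function of at most quadratic growth against nondegenerate Gaussian densities. It is therefore smooth in $(m,R,q,\phi)$, with derivatives that are jointly continuous in all the variables. Flipping $c$ shows that it is invariant under $(m,\phi)\mapsto(-m,-\phi)$. By uniqueness, $m$ is then an odd function of $\phi$ and $q$ an even one, so $f_T$ is odd.

The same symmetry makes $\partial_mg_E$ vanish at $m=\phi=0$, whatever the values of $R$, $q$ and $\delta$. By the mean value theorem and the continuity of the solution, as $\phi\to0$,
\[
\hat m=\big(\alpha\chi_{mm}+o(1)\big)\,m+\big(\alpha\chi_{m\phi}+o(1)\big)\,\phi .
\]
The susceptibilities need not be computed. The heat equation for Gaussian densities~\cite{Price}, together with $c^2=1$, gives $2\partial_qg_E=\sigma^2\partial_m^2g_E$ and $\partial_Rg_E=\sigma^2\partial_m\partial_\phi g_E$. In other words,
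\[
\alpha\sigma^2\chi_{mm}=-\hat\delta_0,\qquad \alpha\sigma^2\chi_{m\phi}=J_0 .
\]
Moreover $\chi_{mm}\le0$, since $\mathcal M$ is concave in $\omega$. We may thus solve $(\lambda+\hat\delta)m=\hat m+\phi J$ for $m/\phi$, which gives the first form of Eq.~\eqref{eq:r}. The second form follows from $\hat\delta_0=1/\delta_0-\lambda$ and $\delta_0J_0=TR_0$.

The stability statements follow from the value of the slope. Also, $f_T$ is continuous, and $f_T(1)<1$ because $\rho>0$. When $r>1$, the function $f_T(\phi)-\phi$ therefore vanishes somewhere in $(0,1)$. This proves part (ii).

For the logistic loss, $\partial_\omega\mathcal M(y,\omega)$ has the sign of $y$. The quantity $c\,\partial_\omega\mathcal M(\sign\psi,\omega)$ is then nondecreasing in $\phi$ at fixed noise, so $\chi_{m\phi}\ge0$ and $r\ge0$. The stability boundary is thus $r=1$.

\paragraph*{Collective learning at strong regularization.---}
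At $\phi=0$ we have $a_*=R_0\sum_\tau e_\tau$ and $q_0=TR_0^2+\rho^2$. Let $\lambda\to\infty$. The bounds \eqref{eq:bounds} of the End Matter give $q_0\to0$ and $\lambda\delta_0\to1$. Each of the three terms of $h$ in Eq.~\eqref{eq:hU} is $O(\sqrt{q_0})$ in $L^2$, so $U\to ky$ in $L^2$. The first and third of Eqs.~\eqref{eq:sys} then give
\[
\lambda TR_0\to\alpha k\,\E\Big[y\sum_\tau e_\tau\cdot s\Big]=\alpha k\sigma\sqrt{2/\pi},\qquad
\lambda\rho\to k\sigma\sqrt\alpha .
\]
Hence $q_0/(TR_0)^2\to1/T+\pi/(2\alpha)$, and Eq.~\eqref{eq:r} gives Eq.~\eqref{eq:rinf}. This proves part (iii).\hfill$\square$

Solving $r^\infty(T)=1$ recovers the critical noise level of Ref.~\cite{AGSS},
\[
\sigma_c^\infty(T)^2=\bigg(\sqrt{\frac\pi{2\alpha}+\frac1T}-1\bigg)^{-1},
\]
whenever the bracket is positive. Otherwise, that is, for $\alpha>\pi/2$ and $T\ge2\alpha/(2\alpha-\pi)$, strong enough regularization destabilizes the origin at every noise level. Ref.~\cite{AGSS} also remarks that no finite $\lambda$ can trigger learning above $\sigma_c^\infty$. That remark is not a consequence of Eq.~\eqref{eq:rinf}, and the End Matter shows that it fails at $\alpha=5$.

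\paragraph*{Conclusion.---}
The alignment map and the learning threshold of self-labeling agents follow from one cavity identity and the convexity of the loss. The proof of Eq.~\eqref{eq:conv} used only that the labels depend on the samples through a subspace of fixed dimension. It applies unchanged to one round of training with unequal or correlated teachers, or with a student that keeps a share of its own labels. Following a whole population over many rounds would also require the overlaps between students that share a batch, which we have not treated.

\begin{thebibliography}{99}
\bibitem{AGSS} S. Ariosto, J. Garnier-Brun, L. Saglietti, and D. Straziota, Spontaneous and collective learning in a minimal agent-environment model, arXiv:2509.23212.
\bibitem{OG} S. Oymak and T. C. Gulcu, Statistical and algorithmic insights for semi-supervised learning with self-training, arXiv:2006.11006.
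\bibitem{Taka} T. Takahashi, The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data, arXiv:2205.07739.
\bibitem{Gordon} Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. \textbf{50}, 265 (1985).
\bibitem{Stojnic} M. Stojnic, A framework to characterize performance of LASSO algorithms, arXiv:1303.7291.
\bibitem{TAH} C. Thrampoulidis, E. Abbasi, and B. Hassibi, Precise error analysis of regularized M-estimators in high-dimensions, arXiv:1601.06233.
\bibitem{Mign} F. Mignacco, F. Krzakala, Y. M. Lu, and L. Zdeborov\'a, The role of regularization in classification of high-dimensional noisy Gaussian mixture, arXiv:2002.11544.
\bibitem{EK} N. El Karoui, Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: rigorous results, arXiv:1311.2445.
\bibitem{Mez} M. M\'ezard, The space of interactions in neural networks: Gardner's computation with the cavity method, J. Phys. A \textbf{22}, 2181 (1989).
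\bibitem{CS} D. G. Clark and H. Sompolinsky, Simplified derivations for high-dimensional convex learning problems, arXiv:2412.01110.
\bibitem{Bellec} P. C. Bellec, Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$, arXiv:2204.06990.
\bibitem{BM} M. Bayati and A. Montanari, The LASSO risk for Gaussian matrices, IEEE Trans. Inf. Theory \textbf{58}, 1997 (2012).
\bibitem{Lour} B. Loureiro, G. Sicuro, C. Gerbelot, A. Pacco, F. Krzakala, and L. Zdeborov\'a, Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions, in \emph{Advances in Neural Information Processing Systems} \textbf{34} (2021).
\bibitem{ZLTL} T. Zhang, C. Louart, M. Tiomoko, and Z. Liao, An asymptotic one-sample surrogate for non-Gaussian ERM with general convex regularization, arXiv:2611.27754.
\bibitem{CCPV} M. Celentano, C. Cheng, A. Pananjady, and K. A. Verchand, State evolution beyond first-order methods I: rigorous predictions and finite-sample guarantees, arXiv:2507.19611.
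\bibitem{Price} R. Price, A useful theorem for nonlinear devices having Gaussian inputs, IRE Trans. Inf. Theory \textbf{4}, 69 (1958).
\bibitem{MRSY} A. Montanari, F. Ruan, Y. Sohn, and J. Yan, The generalization error of max-margin linear classifiers, arXiv:1911.01544.
\bibitem{BK} P. C. Bellec and T. Koriyama, Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators, arXiv:2312.13254.
\end{thebibliography}

\section*{End Matter}

\subsection*{Cavity fields: proof of Lemma~\ref{lem:cav}}

A \emph{line} is a row or a column of $G$. Let $D$ be a set of lines; we never need more than three. Define $\theta^D=(a^D,b^D)$ and $u^D$ by solving the training problem without these lines. For a row $\nu\in D$ we drop the term $\nu$ of Eq.~\eqref{eq:L} and set $u^D_\nu=0$. For a column $j\in D$ we impose $b^D_j=0$. The bounds in Eq.~\eqref{eq:stat} still hold. We abbreviate $D\cup\{i\}$ to $Di$, and omit an empty superscript. All constructions below commute with permutations of the rows and of the columns, so error terms are uniform in the lines involved.

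\paragraph*{Deleting a line.---}
We first show that, for every line $i$,
\begin{equation}
\E\big[|\theta^D-\theta^{Di}|^2+|u^D-u^{Di}|^2\big]\le C/N .
\label{eq:stab}
\end{equation}
It suffices to treat $D=\emptyset$, since the other cases are the same problem with fewer lines. Let $X$ have rows $x_\nu/\sqrt N$, write $X_i$ for its line $i$, and let $\Delta\theta=\theta-\theta^i$ and $\Delta u=u-u^i$. Stationarity gives $\lambda\Delta\theta=X^\top\Delta u$ in every coordinate that has not been deleted. The bound $0\le\ell''\le K$ gives $(\Delta u_\nu)^2/K\le-\Delta u_\nu(X\Delta\theta)_\nu$ in every row that has not been deleted. Multiply the former relations by the coordinates of $\Delta\theta$ and add them all to the latter. The entries of $X$ outside line $i$ cancel, leaving
\[
\lambda|\Delta\theta|^2+\frac{|\Delta u|^2}{K}\le
\begin{cases}
u_i^2/K+u_i\,X_i\cdot\Delta\theta&\text{if $i$ is a row},\\
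\lambda b_i^2-b_i\,X_i\cdot\Delta u&\text{if $i$ is a column}.
\end{cases}
\]
Thus $|\Delta\theta|^2+|\Delta u|^2$ is at most $C(1+|X_i|^2)$ times $u_i^2$ or $b_i^2$, respectively. Its sum over all lines is at most $C(1+\max_i|X_i|^2)$. This has bounded expectation, because there are $O(N)$ variables $|X_i|^2$, each with mean $O(1)$ and variance $O(1/N)$. Symmetry among rows and among columns now gives Eq.~\eqref{eq:stab}.

\paragraph*{The field of a stable vector.---}
Attach an extra independent standard Gaussian $\zeta_i$ to every line, and set $\varepsilon=N^{-1/5}$. These serve only to avoid dividing by a small norm. Call a family of random vectors $(p^D)$ in $\RR^n$ \emph{stable} if
\begin{itemize}
\item $p^D$ vanishes on the coordinates in $D$, and does not involve the entries of $G$ or the variables $\zeta_i$ in the lines of $D$;
\item every moment of $|p^D|$ is bounded, and $\E|p^D-p^{Di}|^2=o(\varepsilon^2)$.
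\end{itemize}
Its \emph{field} is
\[
z^D_\nu=\frac{G_{\nu\bullet}\cdot p^{D\nu}+\varepsilon\zeta_\nu}{\sqrt{|p^{D\nu}|^2+\varepsilon^2}},\qquad\nu\notin D .
\]
This is the projection of the Gaussian vector $(G_{\nu\bullet},\zeta_\nu)$ on a unit vector that does not involve it. So $z^D_\nu$ is standard Gaussian and independent of the marks. It does not involve the lines of $D$. We record three properties. All variables in them have bounded moments, so convergence to zero in probability is equivalent to convergence in $L^2$ or in $L^4$.

(A) For $i\ne\nu$,
\[
\E(z^D_\nu-z^{Di}_\nu)^2\le\varepsilon^{-2}\,\E|p^{D\nu}-p^{D\nu i}|^2\to0 .
\]
Indeed, the left side is the mean squared distance between the two unit vectors, and $p\mapsto(p,\varepsilon)/|(p,\varepsilon)|$ is $\varepsilon^{-1}$-Lipschitz.

(B) The vector $z$ is typical. By (A), the pair $(z_1,z_2)$ differs by $o(1)$ from $(z_1^{\{2\}},z_2^{\{1\}})$, where $1$ and $2$ denote rows. The latter variables are projections of two different rows on a unit vector that involves neither. They are thus independent standard Gaussians, independent of the marks. It follows that $(s_1,y_1,z_1)$ and $(s_2,y_2,z_2)$ converge jointly in law to independent copies of $(s,y,Z)$. By exchangeability, each empirical average has the required limiting mean and a vanishing variance.

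(C) $G_{\nu\bullet}\cdot p^\nu=|p|\,z_\nu+o(1)$ in $L^2$. This follows from the definition, since $\varepsilon\to0$ and $|p-p^\nu|\to0$.

Exchanging rows and columns defines the field in $\RR^n$ of a stable family in $\RR^P$, with the same properties.

\paragraph*{Applying the identity.---}
By Eq.~\eqref{eq:stab}, the family $(b^D)$ is stable. Let $z$ be its field. Put $v^D_\nu=F(s_\nu,y_\nu,z^D_\nu)/\sqrt N$ for $\nu\notin D$, and $v^D_\nu=0$ otherwise. The moments of $|v^D|$ are bounded by Jensen's inequality. By (A) and Eq.~\eqref{eq:stab},
\[
\E|v^D-v^{Di}|^2\le\frac{C}{N\varepsilon^2}+\frac CN=O(N^{-3/5})=o(\varepsilon^2),
\]
where $C/N$ accounts for the coordinate that is lost when $i$ is a row. So $(v^D)$ is stable too. Let $\xi$ be its field. Both $z$ and $\xi$ are typical by (B).

Now use Eq.~\eqref{eq:id}. By (C) and Cauchy--Schwarz, its first two sums equal $\E[|b|\,v\cdot z]$ and $\E[|v|\,b\cdot\xi]$, up to $o(\sqrt N)$. The square of its third sum is at most
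\[
\Big(\sum_{\nu,j}\E\big[G_{\nu j}^2(v_\nu-v^j_\nu)^2\big]\Big)\Big(\sum_\nu\E|b-b^\nu|^2\Big).
\]
Each term of the first factor is $o(1/N)$, by (A) in $L^4$, so that factor is $o(N)$. The second factor is $O(1)$ by Eq.~\eqref{eq:stab}. This proves (a). The same argument with rows and columns exchanged, starting from the stable family $(u^D)$, proves (b).\hfill$\square$

\subsection*{Saddle-point equations}

\paragraph*{Proof of Lemma~\ref{lem:ex}.---}
We use the Hilbert-space formulation of Refs.~\cite{MRSY,BK}. Write $\|\cdot\|$ for the $L^2$ norm, and minimize
\[
\alpha\,\E\,\ell(y,h)+\frac\lambda2\big(|a_*|^2+\rho^2\big),\qquad h=a_*\cdot s+\sigma\rho Z+\sigma V,
\]
over the closed convex cone of triples $(a_*,\rho,V)$ in which $V$ is a function of $(s,y,Z)$ with $\sqrt\alpha\,\|V\|\le\rho$. The objective is convex, continuous and coercive on this cone, so a minimizer exists. At the minimizer, put $U=-\ell'(y,h)$ and $\beta=\sqrt\alpha\,\|U\|$. The differential there,
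\[
(a',\rho',V')\mapsto\big(\lambda a_*-\alpha\E[Us]\big)\cdot a'+\big(\lambda\rho-\alpha\sigma\E[UZ]\big)\rho'-\alpha\sigma\E[UV'],
\]
is nonnegative on the cone and vanishes on the minimizer itself. Since $a'$ is unconstrained, $\lambda a_*=\alpha\E[Us]$.

If $U=0$, the vanishing gives $|a_*|^2+\rho^2=0$. Then $h=0$ and $U=ky$, a contradiction. So $\beta>0$. Testing the direction $(0,1,U/\beta)$ gives $\lambda\rho-\alpha\sigma\E[UZ]\ge\sigma\beta$. This excludes $\rho=0$, for which $U$ would be independent of $Z$. Finally, the vanishing and Cauchy--Schwarz give
\[
\big(\lambda\rho-\alpha\sigma\E[UZ]\big)\rho=\alpha\sigma\E[UV]\le\sigma\beta\rho .
\]
Equality must therefore hold, and $V=\rho U/\beta$. Setting $\delta=\rho/(\sigma\beta)$ yields Eqs.~\eqref{eq:hU} and \eqref{eq:sys}.\hfill$\square$

\paragraph*{Uniqueness.---}
Equation~\eqref{eq:conv} holds for every solution of Eqs.~\eqref{eq:sys}, so $(a_*,\rho)$ is unique. In particular $a_*$ is invariant under permutations of the $e_\tau$. At fixed $(a_*,\rho)$, Eq.~\eqref{eq:hU} gives $\partial_\delta(\delta U)=U/(1+\sigma^2\delta\,\ell'')$. Thus $|\delta U|$ increases strictly with $\delta$ wherever it is nonzero, and $\rho=\sigma\sqrt\alpha\,\|\delta U\|$ determines $\delta$.

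\paragraph*{Change of variables.---}
In this paragraph the teachers have alignment exactly $\phi$. For $\omega=a_*\cdot s+\sigma\rho Z$, the minimizer in Eq.~\eqref{eq:gE} is the $h$ of Eq.~\eqref{eq:hU}. Hence $\partial_\omega\mathcal M=U$ and $\partial_\delta\mathcal M=\sigma^2U^2/2$, so that $\hat q=\sigma^2\beta^2$. Conditioning on the teacher gives
\[
\E\,\mathcal M(y,a_*\cdot s+\sigma\rho Z)=\frac1T\sum_\tau g_E\big(a_*\cdot\mu,\ a_*\cdot w_\tau,\ |a_*|^2+\rho^2,\ \delta;\ \phi\big).
\]
Differentiate in $a_*$ and $\rho$, at a point where the overlaps $a_*\cdot w_\tau$ are equal. With $\bar w=T^{-1}\sum_\tau w_\tau$, we find
\[
\alpha\E[Us]=\hat m\mu+J\bar w-\hat\delta a_*,\qquad \alpha\sigma\E[UZ]=-\hat\delta\rho .
\]
At such a point, Eqs.~\eqref{eq:sys} are therefore equivalent to
\begin{equation}
a_*=\delta(\hat m\mu+J\bar w),\qquad \rho^2=\delta^2\hat q,\qquad 1/\delta=\lambda+\hat\delta .
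\label{eq:vec}
\end{equation}
Since $\bar w\cdot\mu=\phi$ and $\bar w\cdot w_\tau=|\bar w|^2=\phi^2+(1-\phi^2)/T$, taking inner products gives Eqs.~\eqref{eq:SP}, with $q-R^2\ge\rho^2>0$.

Conversely, take a solution of Eqs.~\eqref{eq:SP}. It has $\hat q>0$, because $\partial_\omega\mathcal M\ne0$ near $\omega=0$. Define $a_*$ and $\rho>0$ by Eqs.~\eqref{eq:vec}. The same inner products show that their overlaps are the given $(m,R,q)$, so they solve Eqs.~\eqref{eq:sys}. The solution of Eqs.~\eqref{eq:SP} is thus unique. Finally, $\alpha g_E=-\alpha\E\ell(y,h)-\hat q\,\delta/2$, which gives $\Phi=-\Lambda$.

\paragraph*{Continuity.---}
Compare the minimizer in Lemma~\ref{lem:ex} with the origin, and note that $\hat\delta=\alpha\sigma^2\E[\ell''/(1+\sigma^2\delta\,\ell'')]$ by Gaussian integration by parts. This gives
\begin{equation}
q\le\frac{2\alpha}{\lambda}\max_y\ell(y,0),\qquad \lambda\le\frac1\delta\le\lambda+\alpha\sigma^2K .
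\label{eq:bounds}
\end{equation}
Equations~\eqref{eq:hU} and \eqref{eq:sys} bound $|a_*|$, $\rho$ and $\|h\|$ by $C\|U\|$. Since $k\le\|U\|+K\|h\|$, it follows that $\|U\|$, and hence $\rho$, is bounded below. For parameters in a compact set, the solutions thus stay in a compact subset of $\{\delta>0,\ q>R^2\}$. Along a convergent sequence of parameters, every limit point solves Eqs.~\eqref{eq:SP}, so uniqueness implies continuity. This completes part (i).

\subsection*{Further consequences}

The following remarks are not needed for the theorem.

\paragraph*{Infinite pools.---}
Take $\mathcal S=\RR\mu$ and $y=\sign(\phi\,\mu\cdot s+\sigma\sqrt{1-\phi^2}\,Z')$, with $Z'$ an independent standard Gaussian. The argument above, with $\bar w$ and each $w_\tau$ replaced by $\phi\mu$, gives existence and uniqueness for Eqs.~\eqref{eq:SP} at $1/T=0$. The compactness bounds are uniform in $T$. The solutions for finite $T$ therefore converge to that of the infinite-pool equations of Ref.~\cite{AGSS}.

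\paragraph*{Long-time correlations.---}
Start an isolated agent at a fixed point $\phi^\star$, and let $e^{(t)}$ be the direction of the part of its weights orthogonal to $\mu$ at time $t$. Given the past, the law of the new component $b$ is invariant under rotations that fix $\mu$ and $e^{(t)}$. Hence $b\cdot e^{(0)}\to0$. By Eq.~\eqref{eq:conv} and induction, $e^{(0)}\cdot e^{(t)}\to\gamma^t$, where $\gamma=a_1/\sqrt{a_1^2+\rho^2}$ and $a_1=a_*\cdot e_1$. The cosine between the weights at times $0$ and $t$ thus tends to $\phi^{\star2}+(1-\phi^{\star2})\gamma^t$. Since $|\gamma|<1$, it relaxes geometrically to the value $\phi^{\star2}$ predicted in Ref.~\cite{AGSS}.

\paragraph*{Finite regularization can exceed the asymptote.---}
Take the logistic loss, $T=1$ and $\phi=0$. Since $|U|\le1$, the quantities $R$, $\rho$, $\delta$ and every $L^p$ norm of $h$ are $O(1/\lambda)$. With $B=1+\sigma^2\delta/4$, Eq.~\eqref{eq:hU} gives $BU=y/2-\omega/4+O(|h|^3)$. Up to errors $O(\lambda^{-2})$, we obtain
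\[
\hat\delta=\frac{\alpha\sigma^2}{4B},\qquad
\frac R\delta=\frac{\alpha\sigma}{B\sqrt{2\pi}},\qquad
\frac{\rho^2}{\delta^2}=\frac{\alpha\sigma^2}{4B^2}\Big(1-\sigma R\sqrt{2/\pi}\Big).
\]
To the same accuracy, $\rho^2/R^2=\pi/(2\alpha)-\sigma^2/(2\lambda)$ and $\lambda\delta=1-\alpha\sigma^2/(4\lambda)$. Equation~\eqref{eq:r} becomes
\[
r=r^\infty\bigg[1+\frac1{4\lambda}\Big(\frac{\sigma^2}{1+\pi/(2\alpha)}-\alpha\Big)+O(\lambda^{-2})\bigg].
\]
At $\alpha=5$ and $\sigma=\sigma_c^\infty$ we have $\sigma^2>6.8$ and $1+\pi/10<1.32$, so the correction is positive. Hence $r>1$ for some finite $\lambda$. By continuity, this remains true for $\sigma$ slightly above $\sigma_c^\infty$.

\end{document}
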